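# THE LONG-RUN VALUE AGAINST HEDGE IS COMPUTABLE AND MONOTONE IN THE LEARNING-RATE EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strategist plays a finite game forever against Hedge with learning rate $t^{-\alpha}$, $0<\alpha<1$, and maximizes the lower limit of expected average payoff. Recent work gives a computable optimal strategy, but no way to find out what it earns or how long it needs. We determine the value $V(\alpha)$ in every finite game, with no genericity assumption. It is the limit of deterministic finite problems that weight round $t$ by $1/(t\log t)$. For rational games the convergence has a computable modulus. Hence the value can be computed to any accuracy, together with a round after which an optimal strategy guarantees that accuracy. We also prove that $V(\alpha)$ is nondecreasing and $V(\alpha)/\alpha$ is nonincreasing. Both statements are sharp, and in a single game the exponent alone can move the value from almost zero to almost one. The results extend to Follow-the-Regularized-Leader. The main tool approximates shortest-chain distances by piecewise linear functions whose description size does not depend on the geometry.

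## 1 INTRODUCTION

A player who knows an opponent's learning rule can steer it, and the first quantitative question is how much this is worth. Deng et al. (2019) expressed the answer for mean-based learners as a control problem and asked whether it can be computed. At a finite horizon, exhaustive search is always available and only efficiency is at issue. In an infinite game it is unclear whether any finite computation says anything about the value.

Anonymous (2027) studies the infinite game against Hedge with rate $t^{-\alpha}$ and constructs a computable optimal strategy, CCP–SRPP. That work also proves $V=\sup_C\inf_H\Lambda_H(C)$, where each $\Lambda_H(C)$ is a finite linear program. One such program gives an upper bound on a lower bound for $V$, so it certifies nothing about $V$ in either direction. The strategy's payoff, the time needed to approach it, and its dependence on $\alpha$ remain unknown.

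The difficulty comes from rarely used actions. Playing an action about $t^\alpha$ times costs nothing on average, but it can change the learner's response by a constant. This influence can be created almost at once and fades only slowly. Different actions can occupy different scales between $t^\alpha$ and $t$, and ties at one scale are broken at the next. We show that these effects can account for nearly the whole value.

**Contributions.** First, in every finite game,

$$V(\alpha)=\lim_{T\to\infty}W_T,\qquad W_T=\frac1{\log\log T}\max_{w\in[m]^T}\sum_{t=3}^T\frac{r_t(w)}{t\log t},\tag{1}$$

where $r_t(w)$ is the expected round-$t$ reward of the action sequence $w$. Second, for rational games we compute how large $T$ must be for a requested error. This makes $V(\alpha)$ computable and gives CCP–SRPP a computable convergence time. Third, for payoffs in $[0,1]$ and $\alpha<\alpha'$,

$$\frac{\alpha}{\alpha'}V(\alpha')\le V(\alpha)\le V(\alpha').\tag{2}$$

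Thus a faster decay of the learning rate never hurts the strategist. Games with $V(\alpha)\approx\alpha/(\alpha+\rho)$, for any chosen $\rho>0$, show that the factor $\alpha/\alpha'$ cannot be improved.

## 2 PROBLEM FORMULATION AND RELATED WORK

### 2.1 Repeated-Game Model

**Game and learner.** The strategist has actions $[m]$ and payoffs $A\in[0,1]^{m\times n}$. The learner has actions $[n]$ and payoffs $B\in\mathbb R^{m\times n}$. Moves are simultaneous and past moves are public. If $N(t-1)$ counts the strategist's earlier actions, the learner's round-$t$ distribution is

$$p_t=\Psi\big(\operatorname{softmax}(t^{-\alpha}B^\top N(t-1))\big),$$

where $\Psi:\Delta_n\to\Delta_n$ is continuous.

Hedge with a positive prior $q$ is the case $\Psi(p)_b=q_bp_b/\langle q,p\rangle$. Follow-the-Regularized-Leader with a continuous, strictly convex regularizer $\mathcal R$ on $\Delta_n$ is the case $\Psi(p)=\arg\max_y\{\langle y,\log p\rangle-\mathcal R(y)\}$, with $0\log0=0$. This map is continuous because the maximizer is unique and limits of maximizers are maximizers.

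**Stage rewards.** Write $|\cdot|$ for the $\ell_1$ norm and put $g_a(z)=A_{a,\cdot}\Psi(\operatorname{softmax}z)$. Our proofs use only that $g_a$ is a continuous $[0,1]$-valued function of $\operatorname{softmax}z$. It is therefore uniformly continuous in the numbers $e^{z_b-\max z}$. Since

$$|y^\lambda-y|\le|\log\lambda|\qquad(0\le y\le1,\ \lambda>0),\tag{3}$$

it has the following two properties.

- **(G1)** For each $\delta>0$ there is $k$ such that $g_a$ varies by at most $\delta$ on each set where the functions $z_b-z_{b'}-j/k$, for integers $|j|\le k^2$, have constant signs.
- **(G2)** For a nondecreasing $\omega$ with $\omega(0+)=0$, we have $|g_a(\lambda z+z')-g_a(z)|\le\omega(|\log\lambda|+|z'|)$ for all $z,z'$ and $\lambda>0$.

### 2.2 Long-Run Objective

For a behavioral strategy $\pi$, let $F_T(\pi)$ be its expected average payoff over $T$ rounds, and set

$$V(\alpha)=\sup_\pi\liminf_{T\to\infty}F_T(\pi).$$

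A word $w$ with counts $N_w$ has rewards $r_t(w)=g_{w_t}(t^{-\alpha}B^\top N_w(t-1))$. Conditioning on the past shows that $F_T(\pi)=\mathbb E\,T^{-1}\sum_{t\le T}r_t(w)$, where $w$ is the strategist's realized word. Strategies may thus be treated as random words (Anonymous, 2027, Proposition 5). As in that work, $\Lambda_H(C)$ is the largest $v\in[0,1]$ for which some strategy has $TF_T\ge vT-C$ for all $T\le H$.

An instance is *effective* if $B$ is rational, $A$ and $\alpha$ are computable, and $\Psi$ is computable with a given modulus of continuity. Hedge with a computable prior qualifies, as does the Euclidean regularizer. A threshold is *effective* if it exists for every real instance and one algorithm computes it for all effective instances.

### 2.3 Related Work

**Control against mean-based learners.** Braverman et al. (2018) introduced mean-based learners. Deng et al. (2019) derived a scale-invariant control problem for play against them with a known horizon. Arunachaleswaran et al. (2024) relate its trajectories to Follow-the-Regularized-Leader. Both of the latter papers exclude weakly dominated learner actions, and the control problem does not involve the learning rate. Proposition 7 shows that no rate-independent description of $V$ can cover all games.

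**Finite-horizon planning.** Assos et al. (2024) and Guo & Mu (2025) solve zero-sum cases. Assos et al. (2025), Overman (2026), and Su & Vlatakis-Gkaragkounis (2026) prove NP-hardness in general-sum games. These results do not decide whether an infinite-horizon value is computable.

**Unknown horizons.** Guruganesh et al. (2024) study randomized contracts that must perform well over a range of horizons. The closest work is Anonymous (2027). We take from it the model, the training game in Section 5, and the observation that recovery from $t$ rounds of history can take until round $t^{1/\alpha}$. Random offsets for geometric schedules are standard in online algorithms (Kao et al., 1996).

**Shortest paths and logarithmic limits.** Theorem 1 is related to weighted-region shortest paths (Mitchell & Papadimitriou, 1991; Aleksandrov et al., 2011), to subanalytic approximation of geodesic distance (Kurdyka & Orro, 1997), and to approximation of distance automata (Colcombet & Daviaud, 2013). Its last step is the state elimination of Kleene (1956). Replacing polynomial conditions by comparisons of monomials is a basic idea of tropical geometry (Alessandrini, 2013). Large-scale limits of metrics are classical in the periodic case (Burago, 1992). We prove the versions we need.

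**Focus of this work.** We study the value itself, against the actual learning rule and with arbitrary ties in $B$.

## 3 PROPOSED METHOD

We compute the value in three steps. We define a planning problem for one long epoch, relax it to a shortest-path problem, and show that one late epoch determines what is possible at all late horizons.

### 3.1 Step 1: Define the Value of an Epoch

A *count path* is a coordinatewise nondecreasing map $N:[0,\infty)\to\mathbb R_{\ge0}^m$ with $|N(t)|=t$. Its reward rate and average payoff are

$$r_N(t)=\sum_ag_a(t^{-\alpha}B^\top N(t))\dot N_a(t),\qquad F_T(N)=\frac1T\int_0^Tr_N(t)\,dt.$$

Call $s=\log t$ the *log time*. The value of the epoch $S\le s\le KS$ is

$$M_\alpha(S,K)=\sup_N\int_{e^S}^{e^{KS}}\frac{r_N(t)}{t\log t}\,dt.$$

The epoch has total weight $\log K$. A recovery period from round $t$ to round $t^{1/\alpha}$ has weight $\log(1/\alpha)$, whatever $t$ is. This is the reason for the weights in (1).

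### 3.2 Step 2: Relax Planning to a Shortest-Path Problem

**Logarithmic coordinates.** Represent positive counts by $\psi=\log(t^{-\alpha}N)\in\mathbb R^m$, coordinatewise. Put $c=\alpha/(1-\alpha)$ and

$$\ell(\psi)=\log\sum_ae^{\psi_a},\qquad x(\psi)=\nabla\ell(\psi),\qquad \Xi(\psi)=\psi+c\,\ell(\psi)\mathbf 1.$$

The log time is $(1+c)\ell(\psi)$, the action frequencies are $x(\psi)$, and the log counts are $\xi=\Xi(\psi)$. The map $\Xi$ is bi-Lipschitz, with inverse $\xi\mapsto\xi-\alpha\ell(\xi)\mathbf 1$. The function $f_a(\psi)=x_a(\psi)g_a(B^\top e^\psi)$ does not depend on $\alpha$.

**Penalized reversal.** The *gain* and *reversal* of a Lipschitz curve $\psi(\cdot)$ are

$$G=\int\sum_af_a(\psi)\,\dot\xi_a^+,\qquad Q=\int\sum_a\dot\xi_a^-,$$

where $y^\pm=\max\{\pm y,0\}$. The curve is *feasible* if $Q=0$. It is then part of a count path, and $G=\int r_N(t)\,dt/t$. For an integer $L\ge4$, let $P(\psi,\psi')$ be the supremum of $G-LQ$ over all curves from $\psi$ to $\psi'$. Then

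$$D(\psi,\psi'):=2\langle\mathbf 1,\Xi(\psi')-\Xi(\psi)\rangle-P(\psi,\psi')=\inf\int\sum_a\big[(2-f_a)\dot\xi_a^++(L-2)\dot\xi_a^-\big]\tag{4}$$

is an asymmetric distance comparable to $|\psi'-\psi|$.

### 3.3 Step 3: Transfer One Epoch to Every Horizon

We move a plan to another epoch by dilating $\psi$. This raises the scaled counts to a power and destroys the near-ties that the plan exploits. We show that the *optimal* relaxed payoff nevertheless survives dilation, so the plan can be rebuilt from short pieces. Letting the dilation factor grow slightly faster than planned pays for the reversals. Randomizing it spreads the gain evenly over horizons.

The resulting algorithm has three stages. Given $\varepsilon$, it chooses $K$ with $(2+\log(4/\alpha))/\log K\le\varepsilon/2$. It computes the scale beyond which transfer is valid, and from this a horizon $T_\varepsilon$. It then evaluates $W_{T_\varepsilon}$ by dynamic programming on count vectors.

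## 4 THEORETICAL GUARANTEES

Sections 4.1–4.3 state the tools, and Sections 4.4–4.5 state the main results. All proofs are in Appendix A.

### 4.1 Shortest Chains Have Bounded Descriptions

A set is *semilinear* if it is a finite Boolean combination of linear inequalities with real coefficients. A function is semilinear if its graph is. The *size* of a formula counts each coefficient as one symbol. For a step cost $d$, let $d^*(x,y)$ be the infimum of $\sum_id(x_{i-1},x_i)$ over all finite chains from $x$ to $y$.

**Theorem 1 (Approximate closure).** *Let $d:\mathbb R^p\times\mathbb R^p\to\mathbb R$ be semilinear, with $|x-y|\le d(x,y)\le L|x-y|$ for an integer $L$. For rational $\varepsilon>0$ one can construct a semilinear $\tilde d$ with*

$$d^*\le\tilde d\le(1+\varepsilon)d^*.$$

*The construction uses only rational constants, field operations, and comparisons. Their number is bounded by a computable function of $p$, $L$, $\varepsilon$, and the size of the formula for $d$.*

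**Why the bound must ignore the coefficients.** Relative to the counts, the regions on which the learner's response is nearly constant become arbitrarily thin as $t$ grows. A good plan may cross them arbitrarily often. Theorem 1 gives one finite decision tree that handles all times at once.

### 4.2 The Relaxed Payoff Is Stable Under Dilation

**Proposition 2 (Dilation).** *Fix $L\ge4$ and rational $\delta,R>0$. There are effective $\sigma>0$ and $S_0$ with the following properties.*

*(a) For all $\psi$, $|u|\le1$, and $|\log\lambda|\le2\sigma$,*
$$|P(\lambda\psi,\lambda\psi+u)-P(\psi,\psi+u)|\le\delta.$$

*(b) For all $S,S'\ge S_0$ and $|u|,|u'|\le R$,*
$$\big|P(Su,Su')/S-P(S'u,S'u')/S'\big|\le\delta.$$

**Why the closure theorem is used twice.** In count coordinates, it shows that short distances are nearly determined by finitely many polynomials in $e^\psi$. These tests can be replaced by comparisons of monomials, which are linear in $\psi$. Short distances are therefore nearly semilinear in logarithmic coordinates, and a second application gives the long distances.

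### 4.3 One Epoch Controls All Late Horizons

For exponents $\alpha,\alpha'\in(0,1)$, in either order, put

$$\theta=\frac{1-\alpha'}{1-\alpha},\qquad\gamma=\theta\max\{1,\alpha/\alpha'\}.$$

**Proposition 3 (Transfer).** *For every integer $K\ge2$ there is an effective $S_0\ge1$ such that the following hold for each $S_1\ge S_0$.*

*(a) For all $S\ge S_0$, we have $M_\alpha(S,K)\ge M_\alpha(S_1,K)-1$.*

*(b) Against exponent $\alpha'$, some strategy satisfies*
$$F_T\ge\frac{\theta M_\alpha(S_1,K)-1}{\gamma\log K+\log(4/\alpha')}\qquad\text{for all }T\ge e^{S_0}.$$

### 4.4 The Long-Run Value Is Computable

**Theorem 4 (Value formula and computability).** *Formula (1) holds for every instance. For rational $\varepsilon>0$ there are effective integers $T_\varepsilon$ and $C_\varepsilon$ such that*

$$|W_T-V(\alpha)|\le\varepsilon\quad(T\ge T_\varepsilon),\qquad\Lambda_H(C_\varepsilon)\ge V(\alpha)-\varepsilon\quad(H\ge1).$$

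*In particular, one algorithm computes $V(\alpha)$ to any requested accuracy for all effective instances.*

The budget $C_\varepsilon$ is the only ingredient of the CCP–SRPP analysis that was not explicit, so we obtain the following.

**Corollary 5 (Convergence time).** *For an effective Hedge instance and rational $\varepsilon>0$, one can compute a round after which the optimal CCP–SRPP strategy always has $F_T\ge V(\alpha)-\varepsilon$.*

### 4.5 Faster Decay Never Hurts the Strategist

**Theorem 6 (Dependence on the exponent).** *For every $A$, $B$, and $\Psi$, the inequalities (2) hold whenever $0<\alpha<\alpha'<1$. In particular, $V$ is locally Lipschitz in $\alpha$.*

**Why the two directions differ.** The strategist can raise a rare count at negligible cost but can reduce its influence only by waiting. A larger $\alpha$ shortens the wait, and unwanted decay can be offset almost for free. A smaller $\alpha$ forces the plan to slow down, by at most the ratio of the exponents.

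## 5 EXAMPLES

### 5.1 Effect of the Learning Rate

**Proposition 7 (Sharpness).** *For all $\rho,\varepsilon>0$ there is a rational game in which Hedge with the uniform prior gives*

$$\left|V(\alpha)-\frac{\alpha}{\alpha+\rho}\right|\le\varepsilon\qquad\text{for every }\alpha\in(0,1).$$

Taking $\rho$ large and then $\varepsilon$ small brings $V(\alpha)/V(\alpha')$ arbitrarily close to $\alpha/\alpha'$. A constant game attains the other inequality in (2). For small $\rho$ and $\varepsilon$, the value is close to one at $\alpha=1/2$ and close to zero at $\alpha=\rho^2$.

### 5.2 Need for Exact Learner Payoffs

Rescale the training game of Anonymous (2027):

$$A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\\delta&0\end{pmatrix},\qquad q=(1/2,1/2).$$

If $\delta=0$, the value is $1/2$. If $\delta>0$, playing action 2 about $t^\alpha\log t$ times by round $t$ gives value one. Let $\delta=2^{-j}$ if a given Turing machine halts at step $j$, and $\delta=0$ if it never halts. This number can be approximated uniformly in the machine. Hence no algorithm computes $V$ from approximation procedures for $B$ alone.

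Each individual instance with computable $B$ still has a computable value (Section A.4).

## 6 DISCUSSION AND CONCLUSION

The best payoff that can be guaranteed in expectation at all late horizons equals the limit of one family of deterministic weighted problems. The limit is effective, so finite computation certifies the infinite-horizon value from both sides. The same transfer argument orders all polynomial learning rates by the payoff they concede.

**Limitations.** The algorithm is not practical: our size bounds grow at least exponentially at each level of a recursion of depth $m$. It approximates $V$ and does not decide exact comparisons. We do not determine the value for deterministic strategies, and we do not solve the known-horizon control problem of Deng et al. (2019). The games in Proposition 7 are large and have weakly dominated learner actions. No result relies on experiments.

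## A PROOFS OF THE THEORETICAL RESULTS

### A.1 Proof of Theorem 1: Approximate Closure

Notation in this subsection is local. We use Fourier–Motzkin elimination in the following form. A set defined from semilinear sets by Boolean operations and real quantifiers is semilinear. A formula for it can be found with a number of field operations and comparisons bounded in terms of the input size. This covers infima of semilinear functions.

We induct on $p$, the case $p=0$ being trivial. The function $d^*$ satisfies the triangle inequality and $|x-y|\le d^*(x,y)\le L|x-y|$, so it is continuous. The *length* of a chain is $\sum_i|x_i-x_{i-1}|$, which is at most its cost. We discard steps of length zero. Fix a small $\delta>0$ with $1/\delta$ an integer.

#### A.1.1 Summarizing small steps

Choose rational pairs $(v_i,\rho_i)$, $i\le I$, with $|v_i|=1$ and $1\le\rho_i\le L$, so that every step has at least one *type*. Here a step $(x,y)$ of length $\lambda>0$ has type $i$ if

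$$|y-x-\lambda v_i|\le\delta\lambda,\qquad|d(x,y)-\lambda\rho_i|\le\delta\lambda.$$

Let $\tau_i(x)\in[0,\infty]$ be the infimum of the lengths of type-$i$ steps from $x$. These functions are semilinear. Hence there is a nonempty union of hyperplanes $Z=Z_1\cup\dots\cup Z_J$ such that, on each component of its complement, each $\tau_i$ is affine or identically infinite. Nonnegativity then gives

$$\tau_i(x)/2\le\tau_i(y)\le2\tau_i(x)\qquad\text{if }|y-x|\le\operatorname{dist}(x,Z)/2.\tag{5}$$

Call $(x,x+\lambda v_i)$ a *glide* if $\lambda>0$ and $\tau_i<\delta\lambda$ on the whole segment. Give it the price $(\rho_i+3L\delta)\lambda$.

This price is at least $d^*(x,x+\lambda v_i)$. To see this, start anywhere on the segment and take a type-$i$ step of some length $\mu'<\delta\lambda$, followed by a correction of length at most $\delta\mu'$. This advances by $\mu'v_i$ at cost at most $(\rho_i+2L\delta)\mu'$. The closed set of $\mu\in[0,\lambda]$ with $d^*(x,x+\mu v_i)\le(\rho_i+2L\delta)\mu$ therefore has maximum above $(1-\delta)\lambda$. One more step, of cost at most $L\delta\lambda$, reaches the end.

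Let $d_1$ be the minimum of $d$ and all applicable glide prices. It is semilinear, and $d^*\le d_1\le d$.

#### A.1.2 Chains far from the hyperplanes

**Claim.** *There is $k=k(I,\delta)$ with the following property. Any chain from $x$ of length $0<l\le\operatorname{dist}(x,Z)/2$ can be replaced by a $d_1$-chain with the same endpoints, at most $k$ steps, and extra cost at most $6L\delta l$.*

Put $\vartheta=\delta^2/(6I)$. One of the $I+1$ intervals $[\vartheta^{j+1}l,\vartheta^jl)$, $0\le j\le I$, contains none of the numbers $\tau_i(x)$. Write it as $[\vartheta a,a)$. Call type $i$ *coarse* if $\tau_i(x)\ge a$, and *fine* otherwise.

Assign one type to each step. By (5), coarse steps have length at least $a/2$, so there are at most $2l/a$ of them. Keep them. The fine steps form at most $3l/a$ runs.

In one run, let $\lambda_i$ be the total length of the type-$i$ steps. Replace the run by the successive displacements $\lambda_iv_i$ and one correction of length at most $\delta\sum_i\lambda_i$. All new points are within $l$ of $x$, where fine types satisfy $\tau_i<2\vartheta a$. Each displacement with $\lambda_i\ge2\vartheta a/\delta$ is therefore a glide.

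Over the whole chain, glides add at most $4L\delta l$ to the cost and corrections add at most $L\delta l$. The remaining displacements cost at most $(3l/a)\,I\,(2L\vartheta a/\delta)=L\delta l$. The claim follows with $k=3\vartheta^{-I}(I+2)$.

#### A.1.3 Inserting visits to the hyperplanes

Take any chain $x_0,\dots,x_n$, and let $l(i,j)$ be its length between indices $i$ and $j$. Starting at $i=0$, cut at the first $j>i$ with $\operatorname{dist}(x_j,Z)\le\delta l(i,j)$, or at $j=n$ if there is none. If $j<n$, insert a round trip from $x_j$ to $Z$ and restart at $j$. The trip costs at most $2L\delta l(i,j)$.

Consider one piece, of length $l=l(i,j)$. Let $i'$ be the first index with $l(i,i')>\delta l$. Replace $x_i,\dots,x_{i'-1}$ by one step of cost at most $L\delta l$, and keep the step to $x_{i'}$. By the choice of $j$, every vertex with index in $[i',j)$ is more than $\delta^2l$ from $Z$.

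Divide the rest of the piece greedily into groups. Each group is a maximal subchain of length at most $\delta^2l/2$, followed by one more step if any remains. There are at most $2/\delta^2+1$ groups, and the claim applies to each nontrivial subchain.

The resulting $d_1$-chain costs at most $1+9L\delta$ times the original. Its visits to $Z$ divide it into parts of at most $k'=(k+1)(2/\delta^2+1)+4$ steps.

Let $e_0$ be the infimal $d_1$-cost using at most $k'$ steps. It is semilinear, and $d^*\le e_0\le d$. We have shown that $e_0$-chains with all interior vertices in $Z$ have infimal cost at most $(1+9L\delta)d^*$.

#### A.1.4 Eliminating the hyperplanes

On $Z_j$, delete a coordinate whose coefficient in the normal vector has largest absolute value. This identifies $Z_j$ with $\mathbb R^{p-1}$ and shrinks distances by a factor of at most two.

Suppose $e_{j-1}$ is semilinear and $d^*\le e_{j-1}\le d$. The induction hypothesis, with $2L$ in place of $L$, gives a $(1+\delta')$-approximation $h_j$ to the closure of its restriction to $Z_j$. Define

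$$e_j(x,y)=\min\Big\{e_{j-1}(x,y),\ \inf_{u,v\in Z_j}\big[e_{j-1}(x,u)+h_j(u,v)+e_{j-1}(v,y)\big]\Big\}.$$

Again $e_j$ is semilinear and $d^*\le e_j\le d$. Splitting chains at their interior vertices in $Z_j$ shows, by induction on $j$, that $e_j$ is at most $(1+\delta')^j$ times the cost of any $e_0$-chain with interior vertices in $Z_1\cup\dots\cup Z_j$.

Choose $\delta$ and then $\delta'$ so that $(1+9L\delta)(1+\delta')^J\le1+\varepsilon$, and take $\tilde d=e_J$. The numbers $I,J,k'$, all formula sizes, and all operation counts are bounded independently of the coefficients. ∎

By rescaling, the theorem also applies to costs lying between any two known positive multiples of $|x-y|$.

### A.2 Proof of Proposition 2: Dilation

By (4), $D$ satisfies the triangle inequality, and

$$|\psi'-\psi|/L_1\le D(\psi,\psi')\le L_1|\psi'-\psi|$$

for an effective integer $L_1$. So $D$ is $L_1$-Lipschitz in each argument.

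We record some elementary estimates. The vector $x(\lambda\psi+u)$ is proportional to $(x_a(\psi)^\lambda e^{u_a})_a$, and $\ell(\lambda\psi)-\lambda\ell(\psi)=\log\sum_ax_a(\psi)^\lambda$. For $|u|\le1$ and $|\log\lambda|\le1/(2m)$, inequality (3) therefore gives, uniformly in $\psi$,

$$\begin{gathered}x(\lambda\psi+u)=x(\psi+u)+O(|\log\lambda|),\qquad\ell(\lambda\psi)=\lambda\ell(\psi)+O(|\log\lambda|),\\ \Xi(\lambda\psi+u)-\Xi(\lambda\psi)=\Xi(\psi+u)-\Xi(\psi)+O(|u|\,|\log\lambda|).\end{gathered}\tag{6}$$

The last estimate follows by integrating the first. Since entropy is at most $\log m$, we also have

$$\ell(\psi)-\log m\le\langle x(\psi),\psi\rangle\le\max_a\psi_a\le\ell(\psi).\tag{7}$$

#### A.2.1 Polynomial tests determine short distances

Fix $\delta>0$. We construct finitely many nonzero polynomials $\pi_j$ such that, whenever they have the same signs at $e^\psi$ and $e^{\psi'}$,

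$$|D(\psi,\psi+u)-D(\psi',\psi'+u)|\le\delta/2\qquad(|u|\le1).\tag{8}$$

Put $X=e^\psi$ and $x=X/|X|$. Describe curves from $\psi$ by their relative counts $y=e^{\xi-\Xi(\psi)}$. The endpoints are $\mathbf 1$ and $\langle x,e^u\rangle^ce^u$. Curves of cost at most $L_1+1$ stay in a fixed rational box $Y\subset(0,\infty)^m$, so we may restrict to $Y$. The integrand of (4) becomes

$$\sum_a\left[\left(\frac2{y_a}-\frac{x_a}{\langle x,y\rangle}\,g_a\big(\langle x,y\rangle^{-\alpha}B^\top(X\circ y)\big)\right)\dot y_a^++\frac{L-2}{y_a}\,\dot y_a^-\right],\tag{9}$$

where $\circ$ is the coordinatewise product. The coefficients of $\dot y_a^\pm$ lie between positive constants independent of $X$.

Locate $x$ in a fine rational grid and partition $Y$ into small rational boxes. On each box, replace $\langle x,y\rangle^{-\alpha}$ by a nearby rational constant. By (G2), this changes $g_a$ uniformly little. The argument of $g_a$ is now linear in $y$. Subdivide the box by the signs of the functions in (G1), whose coefficients as functions of $y$ are affine in $X$.

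Given $\delta'>0$, this yields a partition of $Y$ into convex pieces on which each coefficient of (9) has a rational upper approximation within the factor $1+\delta'$. The number of pieces is bounded independently of $X$. The constants come from a finite table indexed by grid cell, box, and sign pattern.

If $y,y'$ lie in one piece, let $d(y,y')$ be the cost of their segment under these constants. For all other pairs in $\mathbb R^m$, let $d(y,y')=L_2|y-y'|$, where $L_2$ exceeds every constant. Writing $D_Y$ for the distance defined by (9) inside $Y$, we claim

$$D_Y\le d^*\le(1+\delta')D_Y\qquad\text{on }Y\times Y.$$

For the first inequality, project a chain coordinatewise onto $Y$ and join its vertices by segments. For the second, polygonal curves suffice to approach $D_Y$, because (9) is continuous in position and sublinear in velocity. A segment meets each piece in an interval, and the finitely many breakpoints can be crossed by arbitrarily short steps.

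Apply Theorem 1 to $d$. For each $u$ in a fine finite net, approximate the endpoint by a rational point depending only on $u$ and the grid cell of $x$. Then locate the corresponding value of $\tilde d$ in a fine rational grid.

The whole procedure makes a bounded number of field operations and comparisons on $X$. Run it symbolically up to this bound, following every branch. Let the $\pi_j$ be all nonzero numerators and denominators that occur, including those used to locate $x$. Their signs determine the outputs. With sufficiently fine choices, the Lipschitz bounds give (8).

For an effective instance, the $\pi_j$ have rational coefficients and can be computed. Running the procedure at a rational $X$ near $e^\psi$ also computes $D(\psi,\psi+u)$ to any accuracy, for rational $\psi$ and $u$ with $|u|\le1$.

#### A.2.2 From signs to monomial ratios

Write $\pi_j(X)=\sum_{\nu\in E_j}k_{j\nu}X^\nu$ with all $k_{j\nu}\ne0$. Define the *profile* of $\psi$ by

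$$\Pi_{j\nu}(\psi)=\exp\Big(\langle\nu,\psi\rangle-\max_{\nu'\in E_j}\langle\nu',\psi\rangle\Big).$$

Profiles lie in the compact set of nonnegative arrays with maximum one in each row $j$. The sign of $\pi_j(e^{\psi+v})$ is that of $\sum_\nu k_{j\nu}\Pi_{j\nu}(\psi)e^{\langle\nu,v\rangle}$. On this compact set, consider

$$\Pi\longmapsto\max_{|v|\le\delta/(8L_1)}\ \min_j\Big|\sum_{\nu\in E_j}k_{j\nu}\Pi_{j\nu}e^{\langle\nu,v\rangle}\Big|.$$

This function is positive, because the zero sets of finitely many nonzero polynomials cannot cover an open set. It is Lipschitz with a known constant, so a positive lower bound can be computed by refining a grid.

Hence there is an effective $\vartheta>0$ with the following property. If two profiles agree within $\vartheta$, then for some $|v|\le\delta/(8L_1)$ the points $e^{\psi+v}$ and $e^{\psi'+v}$ give the same signs. Translating both endpoints by $v$ changes a distance by at most $\delta/4$. With (8), this gives

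$$\|\Pi(\psi)-\Pi(\psi')\|_\infty\le\vartheta\ \Longrightarrow\ |D(\psi,\psi+u)-D(\psi',\psi'+u)|\le\delta\quad(|u|\le1).\tag{10}$$

#### A.2.3 Small and large dilations

*Part (a).* We have $\Pi(\lambda\psi)=\Pi(\psi)^\lambda$ entrywise. So (3) and (10) prove the assertion for $D$. By (4) and (6), it also holds for $P$.

*Part (b).* Truncate each quantity $-\log\Pi_{j\nu}(\psi)$ at a high level and round it to a fine rational grid. This partitions $\mathbb R^m$ into finitely many rational semilinear cells on which the profile varies by at most $\vartheta$. Partition the sphere $|u|=1$ into small rational semilinear cells as well.

Fix $\delta'\in(0,1)$ and use (10) with a sufficiently small error. Evaluating $D$ at one rational point of each nonempty product cell gives a rational constant $d(\psi,\psi+u)$ with $D\le d\le(1+\delta')D$ on that cell. For $|u|\ne1$, put $d(\psi,\psi+u)=L_1|u|$.

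The triangle inequality gives $D\le d^*$. Cutting a curve at its successive exits from unit balls gives $d^*\le(1+\delta')D+L_1$. Theorem 1 now yields a rational semilinear $\tilde d$ with

$$D\le\tilde d\le(1+\delta')^2D+2L_1.$$

For rational $u,u'$, the function $S\mapsto\tilde d(Su,Su')$ has finitely many affine pieces. We can compute the last one, $\beta S+\beta'$, and the point where it begins. Beyond that point, for $|u|,|u'|\le R$,

$$|D(Su,Su')/S-\beta|\le6\delta'RL_1+(|\beta'|+2L_1)/S.$$

Taking $\delta'$ small and using a finite net of pairs $(u,u')$ proves (b) for $D$. By (7), $\ell(Su)/S$ is within $(\log m)/S$ of $\max_au_a$. So (4) gives (b) for $P$. ∎

### A.3 Proof of Proposition 3: Transfer

#### A.3.1 Count paths and words

Integration by parts gives, for every count path and $e\le T_1\le T_2$,

$$\left|\int_{T_1}^{T_2}\frac{r_N(t)-F_t(N)}{t\log t}\,dt\right|\le\frac1{\log T_1}.\tag{11}$$

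Extend the counts $N_w$ of a word to real times by linear interpolation.

**Lemma 8 (Tracking).** *The limits below are effective and uniform over paths and words.*

*(a) Fix $C$ and $0\le\beta<\alpha$. If $|N(t)-N'(t)|\le Ct^\beta$ for $t\ge1$, then $F_T(N)-F_T(N')\to0$.*

*(b) For $t'\in(t-1,t)$, we have $r_{N_w}(t')-r_t(w)\to0$ as $t\to\infty$.*

*(c) Every count path stays within $2m+2$ of some $N_w$.*

*Proof.* Along any count path, $t^{-\alpha}B^\top N(t)$ has derivative $O(t^{-\alpha})$. With (G2), this gives (b).

For (a), choose $\beta<\beta'<\alpha$ and cut time into intervals $[t,t+t^{\beta'}]$. On one interval, both score vectors are within $O(t^{\beta'-\alpha})$ of a common value, and the count increments differ by $O(t^\beta)$. So the rewards differ by at most $2t^{\beta'}\omega(O(t^{\beta'-\alpha}))+O(t^\beta)=o(t^{\beta'})$. Summing over intervals proves (a).

For (c), at round $t$ play the first action $a$ with $N_{w,a}(t-1)<N_a(t)$. At integer times no coordinate of $N_w$ then exceeds that of $N$ by more than one, and the totals agree. ∎

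We also need three facts about any Lipschitz curve:

$$G\le(1+c)\Delta\ell+Q,\qquad\dot\ell\ge-\dot Q,\qquad\int|\dot\xi|=\langle\mathbf 1,\Delta\xi\rangle+2Q.\tag{12}$$

Here $\Delta$ denotes the change between endpoints and $\dot Q=\sum_a\dot\xi_a^-$. The first two follow from $(1+c)\dot\ell=\langle x,\dot\xi\rangle$ and $f_a\le x_a$.

#### A.3.2 Parameters and source blocks

Put $c'=\alpha'/(1-\alpha')$ and $\Xi'(\psi)=\psi+c'\ell(\psi)\mathbf 1$. Then $\theta=(1+c)/(1+c')$ and $\gamma=\max\{\theta,c/c'\}$. The quantities $\xi,G,Q,P$ refer to $\alpha$ unless stated otherwise. Curve length means $\int|\dot\psi|$.

We choose parameters in this order:

1. Large constants $C_1$ and then $C_2$, depending only on $m,\alpha,\alpha',K$.
2. A small $\varepsilon$ with $C_1\varepsilon,C_2\varepsilon\le1/10$, such that $L=1/\varepsilon$ is an integer.
3. A length $h\le\varepsilon$ with $\omega(h/\varepsilon)\le\varepsilon$.
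4. A number $\sigma\le\varepsilon^2$ for which Proposition 2(a) holds with error $\varepsilon h$, and $\eta=\varepsilon\sigma$.
5. A large $S_0$.

Constants in $O(\cdot)$ depend only on $m,\alpha,\alpha',K$. Through Section A.3.4 they do not depend on $C_1$ or $C_2$. Terms $o(1)$ vanish as $S_0\to\infty$, effectively and uniformly in $S,S_1\ge S_0$.

Take a count path within $\varepsilon$ of $M_\alpha(S_1,K)$. With $\beta=\alpha-\varepsilon(1-\alpha)/2$, replace it by $N(t-t^\beta)+t^\beta\mathbf 1/m$ for $t\ge1$, and by $t\mathbf 1/m$ for $t\le1$. By Lemma 8(a) and (11), its objective changes by $o(1)$. Throughout the epoch it now satisfies

$$-\varepsilon\le\psi_a/\ell(\psi)\le1.$$

Its log counts are monotone and of size $O(S_1)$, so its curve has length $O(S_1)$. Cut this curve into $I=\lceil1/\eta\rceil$ blocks of equal length. Write the endpoints as $S_1u_i$, their log times as $S_1s_i$, and the block gains as $S_1\bar G_i$. Then $1=s_0\le\dots\le s_I=K$, and $|u_i|$ and $\sum_i\bar G_i$ are $O(1)$. Moreover,

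$$|u_{i+1}-u_i|=O(\eta),\qquad P(S_1u_i,S_1u_{i+1})\ge S_1\bar G_i,\qquad\sum_{i<I}\frac{\bar G_i}{s_i}\ge M_\alpha(S_1,K)-2\varepsilon.\tag{13}$$

#### A.3.3 A feasible curve at the new scale

Fix a target scale $S\ge S_0$ and put

$$R_i=\theta S\,s_i^{\gamma-1}e^{C_2\varepsilon\eta i}=\Theta(S).$$

By Proposition 2(b) and (13), some curve $\Gamma_i$ from $R_iu_i$ to $R_iu_{i+1}$ has

$$G-LQ\ge R_i(\bar G_i-\varepsilon\eta).\tag{14}$$

By (12), $(L-1)Q=O(\eta S)$. So $\Gamma_i$ has reversal $O(\varepsilon\eta S)$ and length $O(\eta S)$. Using (7), every point $\psi$ on it satisfies

$$(1+c)\ell(\psi)=R_is_ie^{O(\eta)},\qquad-O(\varepsilon)\le\psi_a/\ell(\psi)\le1.\tag{15}$$

At its two endpoints, $(1+c)\ell$ equals $R_i(s_i+o(1))$ and $R_i(s_{i+1}+o(1))$.

Define a factor $\lambda$ along $\Gamma_i$, starting from one, by

$$\dot\lambda/\lambda=\nu/\ell,\qquad\nu=(\gamma-1)\dot\ell+C_1(\dot Q+\varepsilon|\dot\psi|).$$

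Then $|\log\lambda|=O(\eta)\le\sigma$. The final value of $\log\lambda$ is $(\gamma-1)\log(s_{i+1}/s_i)+O(C_1\varepsilon\eta)$. Choose $C_2$ so that this forces $\lambda_{\rm end}R_i\le R_{i+1}$.

For a constant $\mu\in[1,e^\sigma]$, consider the curve $\chi=\mu\lambda\psi$ and its target log counts $\xi'=\Xi'(\chi)$. We have $\dot\chi=\mu\lambda(\dot\psi+\nu\psi/\ell)$ and $|\nu|=O(C_1|\dot\psi|)$. By (6) and (7), $x(\chi)=x(\psi)+O(\sigma)$ and $\langle x(\psi),\psi\rangle/\ell=1+o(1)$. Since $C_1\sigma\le\varepsilon$, the derivative of $\ell(\chi)$ is $\dot\ell+\nu+O(\varepsilon|\dot\psi|)$. Writing $y=\psi_a/\ell$, we obtain

$$\dot\xi'_a-\dot\xi_a=\big[c'-c+(\gamma-1)(y+c')\big]\dot\ell+C_1(y+c')(\dot Q+\varepsilon|\dot\psi|)+O(\varepsilon|\dot\psi|).$$

The bracket is affine in $y$. It equals $\gamma c'-c\ge0$ at $y=0$ and $\gamma(1+c')-(1+c)\ge0$ at $y=1$. By (15), it is within $O(\varepsilon)$ of a bounded nonnegative number. Also $y+c'\ge c'/2$, $\dot\ell\ge-\dot Q$, and $|\dot\ell|\le|\dot\psi|$. For large $C_1$ it follows that

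$$\dot\xi'_a\ge\dot\xi_a+\frac{C_1c'}4(\dot Q+\varepsilon|\dot\psi|).\tag{16}$$

In particular, $\chi$ is feasible for $\alpha'$.

The curve for block $i$ ends at $\mu\lambda_{\rm end}R_iu_{i+1}$, and the next begins farther out on the same ray, at $\mu R_{i+1}u_{i+1}$. Moving outward is feasible: with $u=u_{i+1}$, the derivative of $\Xi'(Ru)_a$ in $R$ is $u_a+c'\langle x(Ru),u\rangle$, which is positive by (7) and (15). So the blocks join into one feasible curve.

#### A.3.4 Restoring the gain

The curve $\chi$ may have little gain, so we modify it locally. Cut $\Gamma_i$ into *windows* of length $h$, leaving $\chi$ unchanged on a final shorter piece. Suppose window $j$ runs from $\psi$ to $\psi+u$, with gain $G_j$ and reversal $Q_j=O(h)$. Let $\chi_0,\chi_1$ be the corresponding points of $\chi$.

Since $\chi_0=\mu\lambda\psi$, Proposition 2(a) gives an auxiliary curve from $\chi_0$ to $\chi_0+u$ whose gain and reversal, for exponent $\alpha$, satisfy

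$$\hat G-L\hat Q\ge G_j-LQ_j-2\varepsilon h.$$

By (12), $\hat Q\le2Q_j+O(\varepsilon h)$ and this curve has length $O(h)$. Let $v(\tau)$ and $\hat Q(\tau)$ be its increment of $\Xi$ and its reversal up to parameter $\tau$. Against exponent $\alpha'$, follow the log counts

$$\Xi'(\chi_0)+v(\tau)+\hat Q(\tau)\mathbf 1.\tag{17}$$

Coordinate $a$ has derivative at least $\dot v_a^+$, so this path is feasible.

At each $\tau$, the $\psi$-coordinate of (17) for exponent $\alpha'$ differs from the auxiliary curve by a multiple of $\mathbf 1$ of size $O(h)$. The action frequencies therefore agree, and the score vectors differ by a scalar factor $e^{O(h)}$. By (G2) and the choice of $h$, the gain of (17) is at least $\hat G-O(\varepsilon h)$. For a constant $C_3=O(1)$, it is thus at least

$$\Phi_j=(G_j-LQ_j-C_3\varepsilon h)^+.$$

By (6), the total increment in (17) is coordinatewise at most

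$$\Xi(\psi+u)-\Xi(\psi)+(2Q_j+O(\varepsilon h))\mathbf 1.$$

For large $C_1$, integrating (16) shows that this is at most $\Xi'(\chi_1)-\Xi'(\chi_0)$. So (17) can be continued feasibly to $\chi_1$, with nonnegative gain.

Doing this in every window gives a feasible *segment* with parameters $(S,\mu)$. By (6), the gain $\Phi_j$ is collected at log times $\mu\tau_j+O(\varepsilon)$, where $\tau_j=(1+c')\lambda\ell(\psi)$ is evaluated at the start of the window. Neither $\Phi_j$ nor $\tau_j$ depends on $\mu$. For the windows of block $i$, (14) and (15) give

$$\tau_j=\theta^{-1}R_is_ie^{O(\eta)},\qquad\sum_j\Phi_j\ge R_i(\bar G_i-O(\varepsilon\eta)).\tag{18}$$

*Proof of part (a).* Take $\alpha'=\alpha$ and $\mu=1$, so that $\theta=\gamma=1$. By (13) and (18), the segment has $\int dG/s\ge M_\alpha(S_1,K)-O(\varepsilon)$. Its log times lie in $[Se^{-O(\varepsilon)},KSe^{O(\varepsilon)}]$. Since $dG\le ds$, restricting to $[S,KS]$ loses only $O(\varepsilon)$. Extend the segment to a count path and take $\varepsilon$ small. ∎

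#### A.3.5 Randomizing over horizons

*Proof of part (b).* Put $\Delta_0=\gamma\log K+\log(4/\alpha')$. A segment of scale $S$ starts with all log counts at least $\alpha'S/2$ and ends with all log counts at most $2K^\gamma S$. It can therefore be joined feasibly to any segment of scale $e^{\Delta_0}S$.

Divide $[0,\Delta_0)$ into equal intervals of length at most $\eta$, and draw $U$ uniformly from their left endpoints. Join segments of scales $S_0e^{U+k\Delta_0}$, $k\ge0$, into a count path. For the segment of scale $S$, independently draw $\log\mu$ uniformly from $\{\sigma/J,2\sigma/J,\dots,\sigma\}$, where $J=\lceil S^2\rceil$.

Fix a horizon with $\bar s=\log T\ge4K^\gamma S_0$. In terms of the gain against $\alpha'$,

$$F_T(N)=\int_{s\le\bar s}e^{s-\bar s}\,dG.$$

Given $U$, call a window *active* if $e^\eta\tau_j\le\bar s\le e^\sigma\tau_j$. For an active window, each possible value of $\mu\tau_j$ has probability $1/J$. Those below $\bar s$ have spacing at most $(1+o(1))\sigma\bar s/J=o(1)$, and they span an interval ending at $\bar s$ whose length tends to infinity. Comparison with $\int_0^\infty e^{-y}dy$ shows that the window's expected contribution to $F_T(N)$ is at least

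$$(1-O(\varepsilon))\frac{\Phi_j}{\sigma\bar s}.\tag{19}$$

The factor $1-O(\varepsilon)$ also covers the uncertainty $O(\varepsilon)$ in the collection time.

The ratio $R_i/S$ does not depend on $S$. By (18), all windows of block $i$ are therefore active whenever $\log S$ lies in a certain interval of length $\sigma-O(\eta)$. This interval lies above $\log S_0$, and one of the chosen scales falls in it with probability at least $(\sigma-O(\eta))/\Delta_0$. On that event, $R_i/\bar s\ge\theta e^{-O(\sigma)}/s_i$.

Different windows account for disjoint parts of the gain. Summing (19) and using $\eta=\varepsilon\sigma$, (18), and (13) gives

$$\mathbb EF_T(N)\ge\frac1{\Delta_0}\Big(\theta\sum_{i<I}\frac{\bar G_i}{s_i}-O(\varepsilon)\Big)\ge\frac{\theta M_\alpha(S_1,K)-O(\varepsilon)}{\Delta_0}.$$

Lemma 8, applied with exponent $\alpha'$, converts the random path into a random word with loss $o(1)$. Take $\varepsilon$ small and replace $S_0$ in the statement by $4K^\gamma S_0$. Every requirement on the parameters was an explicit inequality or came from (G2), Lemma 8, or Proposition 2. Hence $S_0$ is effective. ∎

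### A.4 Proofs of Theorem 4, Corollary 5, and Theorem 6

*Proof of Theorem 4.* Write $V=V(\alpha)$ and use Proposition 3 with $\alpha'=\alpha$. If $v<V$, some strategy has $F_T>v$ at all large horizons. Averaging (11) over its words and using Lemma 8(b) gives $\liminf_{S\to\infty}M_\alpha(S,K)\ge v\log K$.

Letting $S_1\to\infty$ in part (a), and then $v\uparrow V$, gives the first inequality below. Part (b) gives the second:

$$V\log K-1\le M_\alpha(S,K)\le V\log(4K/\alpha)+1\qquad(S\ge S_0).\tag{20}$$

Put $e_K=(2+\log(4/\alpha))/\log K$. By part (b) and (20), some strategy has

$$F_T\ge\frac{V\log K-2}{\log(4K/\alpha)}\ge V-e_K\qquad(T\ge e^{S_0}).\tag{21}$$

Define the continuous version of $W_T$ by

$$\overline W_T=\frac1{\log\log T}\sup_N\int_e^T\frac{r_N(t)}{t\log t}\,dt.$$

The interval $[e^{S_0},T]$ is covered by at most $1+\log\log T/\log K$ epochs. So (20) gives $\overline W_T\le V+e_K+o(1)$. Averaging (11) over the strategy in (21) gives $\overline W_T\ge V-e_K-o(1)$. Lemma 8 and (11) give $W_T-\overline W_T\to0$.

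For fixed $K$, these three error terms vanish effectively as $T\to\infty$. Choosing $e_K\le\varepsilon/2$ gives $T_\varepsilon$ and proves (1). Rewards lie in $[0,1]$, so (21) shows that $C_\varepsilon=\lceil e^{S_0}\rceil$ works. ∎

**Computable real payoffs.** Rationality of $B$ was used only in Section A.2, to find the signs of polynomial expressions in its entries. If the entries are computable, it suffices to decide which expressions vanish. The rational polynomials vanishing at $B$ form a finitely generated ideal, and membership in it is decidable from a list of generators. With that finite list built in, the algorithm computes $V$ for the given instance.

*Proof of Corollary 5.* Fix a rational $\beta\in(0,\alpha)$. The proof of Proposition 15 in Anonymous (2027) establishes the following for CCP–SRPP with $\varepsilon_\infty=0$. Suppose $\Lambda_H(C)\ge v$ for all $H$, and $\max\{C,2\}\le\lceil\sqrt{k+1}\rceil\le\lfloor\beta k\rfloor$. Then

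$$F_T\ge v-\mathcal E_k-\mathcal B_k-(k+1)^{-1/2}\qquad(2^k\le T<2^{k+1}).$$

Equations (52) and (55) of that paper bound $\mathcal B_k$ and $\mathcal E_k$ by explicit elementary expressions that tend to zero effectively. Apply this with $C=C_{\varepsilon/2}$ and $v=V-\varepsilon/2$. ∎

*Proof of Theorem 6.* For exponents in either order, Proposition 3(b) and (20) give

$$V(\alpha')\ge\frac{\theta(V(\alpha)\log K-1)-1}{\gamma\log K+\log(4/\alpha')}.$$

Letting $K\to\infty$ yields $V(\alpha')\ge\min\{1,\alpha'/\alpha\}V(\alpha)$. The two orders give the two inequalities in (2). ∎

### A.5 Proof of Proposition 7: Sharpness

**Construction.** Fix a small rational $\kappa>0$ and a large integer $k$. The strategist has actions $0,1,\dots,k$ and an idle action $*$. Define the signals

$$\zeta_0=t^{-\alpha}N_0,\qquad\zeta_j=t^{-\alpha}(\kappa|N|-N_j)\quad(1\le j\le k).$$

Let $I_j$ be the closed interval with center $2\rho\kappa(1+\kappa)j$ and radius $\rho\kappa^2$. Consecutive intervals are separated by gaps of length $2\rho\kappa$. Let $\phi_j$ be the tent function supported on $I_j$ with height one at its center. We aim for the rewards

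$$g_j=\phi_j(\log\zeta_0)\min\{1,\zeta_j^+\},\qquad g_0=g_*=0,\tag{22}$$

with $g_j=0$ when $\zeta_0\le0$. These extend to continuous functions of the logistic values $(1+e^{-\zeta_j})^{-1}$ on $[0,1]^{k+1}$.

Let the learner's actions be binary arrays $b=(b_{ji})$, with $0\le j\le k$ and $1\le i\le R$. Put

$$B_{ab}=\sum_{i=1}^R\Big(b_{0i}\mathbf 1\{a=0\}+\sum_{j=1}^kb_{ji}(\kappa-\mathbf 1\{a=j\})\Big).$$

The scaled score of $b$ is $\sum_{j,i}b_{ji}\zeta_j$. Uniform-prior Hedge therefore draws the bits independently, with the logistic values as their means. In particular, (22) is a continuous function of its distribution, so the proof of Theorem 4 applies to these rewards.

Let $A_{ab}\in[0,1]$ be a close rational approximation to $g_a$ evaluated at the row averages of $b$. By Bernstein approximation, the expected rewards converge uniformly to (22) as $R$ grows and the rounding error shrinks. The values then converge uniformly in $\alpha$. It remains to analyze (22).

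**Upper bound.** Let $G$ be the gain of a count path during log times $[0,\bar s]$. Count a *switch* whenever $\log\zeta_0$ enters an interval $I_j$ other than the one it last occupied, and let $J$ be the number of switches.

Switches are between adjacent intervals, so at least $(J-k)/2$ of them go downward. The quantity $\log\zeta_0$ decreases at rate at most $\alpha$ in log time. Each downward switch thus takes at least $2\rho\kappa/\alpha$ units of unpaid log time, and

$$G\le\bar s-(J-k)\rho\kappa/\alpha.$$

Between switches only one action $j$ is paid, and only while $x_j=N_j/t<\kappa$. We have $dx_j/ds=dN_j/dt-x_j$. The gain during a log-time interval of length $\tau$ without a switch is therefore at most

$$\int\mathbf 1\{x_j<\kappa\}\Big(\frac{dx_j}{ds}+x_j\Big)ds\le\kappa+\kappa\tau.$$

Hence $G\le\kappa(J+1)+\kappa\bar s$. Eliminating $J$ between the two bounds gives

$$(\alpha+\rho)G\le(\alpha+\rho\kappa)\bar s+\rho\kappa(k+1).$$

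This holds for every path and every $\bar s$. Integrating $\int dG/s$ by parts and using $\overline W_T\to V$ gives $V(\alpha)\le\alpha/(\alpha+\rho)+\kappa$.

**Lower bound.** From some late time on, move $\log\zeta_0$ through the centers in the order $1,2,\dots,k,k-1,\dots,1,\dots$. Hold it at center $j$ for log time $\kappa(1-\kappa)$ while playing $j$. Holding requires action $0$ in a vanishing fraction of rounds. Move upward by playing $0$, which takes $o(1)$ log time. Move downward by playing $*$, which takes log time $2\rho\kappa(1+\kappa)/\alpha$.

Between visits, $x_j$ decays exponentially in log time. So, unless $j$ is within $O_\kappa(1)$ of either end, a visit starts with $x_j\le\kappa^2/2$. Then $x_j\le\kappa-\kappa^2/2$ throughout the visit, and action $j$ receives reward one at all sufficiently late times.

A full cycle has $2(k-1)$ visits and $k-1$ downward moves. Its gain per unit of log time is asymptotically at least

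$$\big(1-O_\kappa(1/k)\big)\frac{\alpha(1-\kappa)}{\alpha(1-\kappa)+\rho(1+\kappa)}.$$

Integration by parts and $\overline W_T\to V$ give the same lower bound on $V(\alpha)$. Choosing $\kappa$ small, then $k$ large, and then $R$ large makes all errors at most $\varepsilon$, uniformly in $\alpha$. ∎
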